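\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Vol}{Vol}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\Prob}{\mathbf P}
\newcommand{\pet}{U_{\rm pet}}
\newcommand{\lead}{U_{\rm lead}}

\begin{document}

\title{Pettiest components against all rotations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, D\'iaz-Pach\'on and Rao stated that, when $k$ orthogonal coordinates of an elliptical vector are trimmed to central inter-quantile intervals, the $k$ smallest (pettiest) principal components leave the most variance and the $k$ leading ones leave the least. Their argument covers only subsets of the eigenbasis. We prove that the pettiest components maximize the preserved total variance over all rotations whenever the density generator is nonincreasing and log-concave, in every dimension and for arbitrary trimming levels. The proof rests on a new monotone form of \v Sid\'ak's inequality for Euclidean balls. For strictly decreasing generators of this class and a common level, the leading components are minimizers if and only if the $k$ largest eigenvalues coincide. Among uncorrelated directions, both extremes hold for general elliptical laws and all unitarily invariant norms. Some restriction is unavoidable: over all rotations, the pettiest components can lose for every non-normal scale mixture of normals and, in Frobenius norm, even for normal data.
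\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} unsupervised search for a bump must decide along which directions to discard data. Principal components are the customary candidates, and both ends of the spectrum have been proposed \cite{DDR,Pettiest}. Liu, D\'iaz-Pach\'on and Rao \cite{LDR} recently placed the two proposals in a single optimization problem: rotate an elliptical vector, remove probability $\alpha/2$ from each tail of $k$ coordinates, and measure the covariance of what remains. Their Theorem 1 states, for $k\alpha\le1$, that the trace and the Frobenius norm of this matrix are largest for the pettiest components and smallest for the leading ones.

The difficulty lies in the rotations. The proof in \cite{LDR} writes the preserved covariance in a rotated basis as a diagonal matrix with the same constants as in the eigenbasis. Rotated coordinates are correlated, however, so after whitening the retained region is a skew box and that formula does not apply. The argument therefore compares only subsets of the eigenbasis. Over all rotations, each of the four assertions (maximum and minimum, trace and Frobenius norm) turns out to have counterexamples.

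Here we prove optimality over all rotations for a large class of laws. Theorem \ref{T:max} shows that, if the density generator is nonincreasing and log-concave, the pettiest components maximize the total variance, and indeed every symmetric norm of the vector of preserved coordinate variances. The levels may differ between directions, and $k\alpha\le1$ is not needed. Theorem \ref{T:min} determines when the leading components are minimizers. Theorem \ref{T:unc} extends the eigenbasis comparison of \cite{LDR}, without any density assumption, to all uncorrelated directions and all unitarily invariant norms.

The main tool compares skew boxes with right ones. \v Sid\'ak \cite{Sidak} and Khatri \cite{Khatri} proved that the skew box has the larger normal probability, and Das Gupta et al.\ \cite{DasGupta} extended this to elliptical laws. Conditional variances call for more, namely monotonicity of the \emph{ratio} of the two probabilities. For the normal law this is due to Assouline, Chor and Sadovsky \cite{ACS}, whose proof uses the product structure of Gaussian measure; see \cite{MNT} for a further Gaussian generalization. Theorem \ref{T:ratio} proves this monotonicity without independence.

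Section \ref{S:alg} draws the consequences for peeling algorithms. Section \ref{S:nfl} shows why the hypotheses cannot be discarded, and Section \ref{S:ex} gives an example in closed form. Proofs are in the appendices.

\section{Theoretical justification}

Let $d\ge2$ and $X=\mu+\Sigma^{1/2}Z$, where $Z\in\R^d$ is spherically symmetric, $\Cov(Z)=I$ and $\Prob(Z=0)=0$. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_1,\dots,v_d$. If $Z$ has density $g(|z|^2)$, we call $g$ its \emph{generator}. The scale of $Z$ is immaterial, since it can be absorbed into $\Sigma$.

We call $g$, $Z$ and $X$ \emph{light-tailed} if $g$ is nonincreasing and log-concave on $[0,\infty)$. Up to scaling, examples are the normal law, the uniform law on a solid ellipsoid, the Pearson type II generators $(1-x)_+^s$ with $s>0$, the power exponential generators $e^{-x^s}$ with $s\ge1$, and the restriction of any of these to $\{|Z|\le r\}$. We call $g$ \emph{strict} if it is strictly decreasing on the interval where it is positive.

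Fix $1\le k\le d$ and levels $1>\alpha_1\ge\dots\ge\alpha_k>0$. Let $q_i$ be the $(1-\alpha_i/2)$-quantile of $Z_1$, so that $0<q_1\le\dots\le q_k$. Peeling linearly independent directions $U=(u_1,\dots,u_k)$ retains the event
\[
 E_U=\bigl\{|u_i'(X-\mu)|\le q_i(u_i'\Sigma u_i)^{1/2}\text{ for all }i\le k\bigr\},
\]
on which each score $u_i'X$ lies in its central interval of probability $1-\alpha_i$. The \emph{preserved covariance} is $M(U)=\Cov(X\mid E_U)$. The setting of \cite{LDR} is that of orthonormal $U$ and equal levels. Put
\[
 \pet=(v_d,\dots,v_{d-k+1}),\qquad \lead=(v_1,\dots,v_k),\qquad
 c_i=\E\bigl(Z_i^2\bigm| |Z_j|\le q_j\text{ for all }j\le k\bigr)\quad(i\le d).
\]
We assume that the last conditioning event has positive probability, which is automatic if $\sum\alpha_i<1$ or if $Z$ has a nonincreasing generator. By Lemma \ref{L:order}, $c_1\le\dots\le c_d$, and the eigenvalues of $M(\pet)$ and $M(\lead)$ are $c_i\lambda_{d+1-i}$ and $c_i\lambda_i$, respectively.

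\subsection{Optimizing the preserved variance}

A norm on $\R^d$ is \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\begin{theorem}\label{T:max}
Let $X$ be light-tailed, let $u_1,\dots,u_d$ be any orthonormal basis, and let $U=(u_1,\dots,u_k)$. Write $s_i=\Var(u_i'X\mid E_U)$.
\begin{enumerate}
\item For every $i\le d$, $s_i\le c_i\Var(u_i'X)$.
\item For every symmetric norm, $\|(s_1,\dots,s_d)\|\le\|(c_1\lambda_d,\dots,c_d\lambda_1)\|$, with equality for the basis $v_d,\dots,v_1$. In particular,
\begin{equation}\label{main}
 \Tr M(U)\le\Tr M(\pet).
\end{equation}
\item If the levels are equal and $g$ is strict, equality holds in \eqref{main} if and only if $u_1,\dots,u_k$ are eigenvectors for the $k$ smallest eigenvalues.
\end{enumerate}
\end{theorem}

At the other end of the spectrum, the leading components are the worst basis of their own span for reducing variance.

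\begin{theorem}\label{T:min}
Let $X$ be light-tailed and let the levels be equal.
\begin{enumerate}
\item If $\lambda_1=\lambda_k$, then $\Tr M(U)\ge\Tr M(\lead)$ for every orthonormal $U$.
\item Every orthonormal basis $U$ of $\operatorname{span}(v_1,\dots,v_k)$ has $\Tr M(U)\le\Tr M(\lead)$. If $g$ is strict, the inequality is strict unless $U$ consists of eigenvectors.
\end{enumerate}
Hence, for strict $g$, $\lead$ minimizes the preserved total variance over all rotations if and only if $\lambda_1=\lambda_k$.
\end{theorem}

The symmetry between the two ends is restored when the peeled scores, rather than the directions, are required to be orthogonal.

\begin{theorem}\label{T:unc}
Let $X$ be elliptical as above, with or without a density. If $u_1'X,\dots,u_k'X$ are uncorrelated, then for every unitarily invariant norm
\[
 \|M(\lead)\|\le\|M(U)\|\le\|M(\pet)\|.
\]
\end{theorem}

Theorem \ref{T:unc} covers every subset of the eigenbasis and, when $k=1$, every direction. For $k=1$ an explicit formula for $M(U)$ was given by Jaworski and Pitera \cite[Theorem 4.1]{JP}.

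\subsection{Comparing skew and right boxes}

For linearly independent unit vectors $w_1,\dots,w_k\in\R^d$ and $t\in(0,\infty)^k$, let
\[
 K(t)=\{z:|w_i'z|\le t_i,\ i\le k\},\qquad Q(t)=\{z:|z_i|\le t_i,\ i\le k\}.
\]
Write $V_K(t,x)=\Vol\{z\in K(t):|z|^2\le x\}$, and define $V_Q$ likewise.

\begin{theorem}\label{T:ratio}
\leavevmode
\begin{enumerate}
\item The ratio $V_K(t,x)/V_Q(t,x)$ is nondecreasing in $x>0$.
\item If $Z$ has a nonincreasing generator, then $\Prob(|Z|^2\le x\mid Z\in K(t))\le\Prob(|Z|^2\le x\mid Z\in Q(t))$ for all $x>0$.
\item If $Z$ is light-tailed, then $\Prob(Z\in K(t))/\Prob(Z\in Q(t))$ is nonincreasing in each $t_i$.
\end{enumerate}
\end{theorem}

The normal case of part 3 is \cite[Theorem 1 and Remark 10]{ACS}. Theorems \ref{T:max}--\ref{T:ratio} are proved in Appendix \ref{A:proofs}.

\section{Algorithms}\label{S:alg}

The Patient Rule Induction Method (PRIM) of Friedman and Fisher \cite{FF} shrinks a box by removing one thin slice at a time. Dazard and Rao \cite{DR} combined it with sparse principal components, and fastPRIM \cite{DDR} replaced the iteration by one simultaneous cut. The pettiest components were used in \cite{Pettiest} to obtain boxes of small volume. The two algorithms of \cite{LDR} cut along $\pet$ and $\lead$. Our results support the first and improve the second.

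\begin{algorithm}[h]
\caption{Peeling for the largest preserved variance}\label{Alg1}
Sort the levels so that $\alpha_1\ge\dots\ge\alpha_k$\;
For each $i\le k$, remove probability $\alpha_i/2$ from both tails of $v_{d+1-i}'X$\;
\end{algorithm}

\begin{algorithm}[h]
\caption{Peeling mixed leading components ($k\ge2$)}\label{Alg2}
In $\lead$, replace $v_1$ and $v_k$ by $(v_1\pm v_k)/\sqrt2$\;
Remove probability $\alpha/2$ from both tails of each of the $k$ resulting scores\;
\end{algorithm}

All cuts are made simultaneously. For light-tailed data, Algorithm \ref{Alg1} is optimal over all rotations by Theorem \ref{T:max}. If in addition $g$ is strict and $\lambda_1>\lambda_k$, Theorem \ref{T:min} shows that Algorithm \ref{Alg2} leaves strictly less total variance than peeling $\lead$. This gain costs no data: the skew box retains at least as much probability, by \cite{DasGupta} or by Theorem \ref{T:ratio}.

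\section{No free lunch}\label{S:nfl}

Theorem \ref{T:unc} allows general laws and norms but restricts the directions. Theorem \ref{T:max} allows every rotation but restricts the law and the norm. The next two propositions, proved in Appendix \ref{A:counter}, show that these advantages cannot be combined.

\begin{proposition}\label{P:tails}
\leavevmode
\begin{enumerate}
\item Suppose that $g$ is log-convex on $(0,\infty)$ and $Z$ is not normal. Let $2\le k<d$, and fix any levels and any $\lambda_2\ge\dots\ge\lambda_{d-1}>\lambda_d$. For all large $\lambda_1$, some orthonormal $U$ has $\Tr M(U)>\Tr M(\pet)$ and $\|M(U)\|_F>\|M(\pet)\|_F$.
\item Let $d\ge3$, and let the generator $g$ be positive, nonincreasing and $C^2$ on $[0,\infty)$. Then $g$ is log-concave if and only if, for every $\omega\ge0$, the generator proportional to $g(\omega+\cdot)$ satisfies \eqref{main} for all $k$, all $\Sigma$, all levels and all orthonormal $U$.
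\end{enumerate}
\end{proposition}

Mixtures of exponentials are log-convex, so part 1 applies to every non-normal scale mixture of normals with finite variance, including the Student and symmetric Laplace laws. The shifted generators in part 2 are those that arise when coordinates of a higher-dimensional spherical vector with generator proportional to $g$ are held fixed. Thus, among smooth positive nonincreasing generators, ours is the largest class that satisfies \eqref{main} and is closed under these shifts.

\begin{proposition}\label{P:schatten}
For every $p\in(1,\infty]$ there are a nondegenerate normal vector, a common level $\alpha$ with $k\alpha\le1$, and an orthonormal $U$ such that $\|M(U)\|_p>\|M(\pet)\|_p$, where $\|\cdot\|_p$ is the Schatten norm.
\end{proposition}

So the trace is the only Schatten norm for which \eqref{main} holds in general. The Frobenius norm is the case $p=2$.

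\section{A planar example}\label{S:ex}

Let $D$ be uniform on the unit disc, $X=(\sqrt3D_1,D_2)$ and $k=d=2$. Take the common level
\[
 \alpha=\Prob(|D_1|>\sqrt3/2)=\tfrac13-\tfrac{\sqrt3}{2\pi}\approx0.058 .
\]
Each peeled direction removes from the disc two opposite caps of angular half-width $\pi/6$. If $w$ is their unit normal, direct integration gives
\[
 \E\bigl(DD';\,|w'D|>\sqrt3/2\bigr)=\Bigl(\frac1{12}-\frac{7\sqrt3}{48\pi}\Bigr)I+\frac{\sqrt3}{12\pi}\,ww'.
\]
For the eigenbasis the normals are the coordinate vectors. For the directions $U=((1,\pm1)/\sqrt2)$ of Algorithm \ref{Alg2} they are $(\sqrt3/2,\pm1/2)$. In both cases the four caps have disjoint interiors. Subtracting their contributions from $\E DD'=I/4$ and dividing by $1-2\alpha$, we obtain
\[
 M(\lead)=\diag\bigl(\tfrac34-3\delta,\ \tfrac14-\delta\bigr),\qquad
 M(U)=\diag\bigl(\tfrac34-6\delta,\ \tfrac14\bigr),\qquad \delta=\frac{\sqrt3}{8\pi+24\sqrt3}.
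\]
The rotation lowers the trace from about $0.896$ to $0.844$ and the Frobenius norm from about $0.708$ to $0.645$, while retaining the same probability. This contradicts both minimization assertions of \cite[Theorem 1]{LDR}.

\section{Conclusion}

For light-tailed elliptical data, no rotation preserves more total variance than the pettiest components. The leading components have no matching optimality, because correlating the peeled scores lowers the preserved variance further. The full duality holds among uncorrelated scores, for every unitarily invariant norm.

Three questions are not settled here. We do not identify the minimizing rotation when $\lambda_1>\lambda_k$, or the maximizing rotation for heavy tails. Also, Proposition \ref{P:schatten} uses a large $k$, so it does not decide whether the pettiest components maximize the Frobenius norm for normal data and small $k\ge2$.

\appendices

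\section{Auxiliary results and proofs of the principal theorems}\label{A:proofs}

We begin with two elementary lemmas and the normal case. Lemma \ref{L:curve} then supplies a substitute for independence, from which Theorem \ref{T:ratio} follows. Lemma \ref{L:free} handles the unpeeled directions. Theorems \ref{T:max}--\ref{T:unc} come last.

Given $U$, put $\sigma_i^2=u_i'\Sigma u_i$, $w_i=\Sigma^{1/2}u_i/\sigma_i$ and $q=(q_1,\dots,q_k)$. Then $w_i'w_j$ is the correlation of the $i$th and $j$th scores, and $E_U=\{Z\in K(q)\}$. Since $K(q)$ is symmetric,
\begin{equation}\label{white}
 M(U)=\Sigma^{1/2}C_K\Sigma^{1/2},\qquad C_K=\E(ZZ'\mid Z\in K(q)).
\end{equation}
A subscript $Q$ always refers to the special case in which the $w_i$ are the first $k$ coordinate vectors. For a nonincreasing generator, let $x_0=\sup\{x:g(x)>0\}\in(0,\infty]$. Then $q_i^2<x_0$, because $\alpha_i>0$.

\begin{lemma}\label{L:order}
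$C_Q=\diag(c_1,\dots,c_d)$ and $0<c_1\le\dots\le c_d$. If $k<d$, then $c_{k+1}=\dots=c_d$, and $c_k<c_d$ when $Z$ is light-tailed.
\end{lemma}

\begin{proof}
Sign changes show that $C_Q$ is diagonal, and permutations that $c_{k+1}=\dots=c_d$. Also $c_1>0$, as $\Prob(Z_1=0)=0$. Let $i\le k$ and $j>i$. The event $\{Z\in Q(q),\ |Z_j|\le q_i\}$ is invariant under exchanging $Z_i$ and $Z_j$. Hence
\[
 \E\bigl(Z_j^2-Z_i^2;\,Z\in Q(q)\bigr)=\E\bigl(Z_j^2-Z_i^2;\,Z\in Q(q),\,|Z_j|>q_i\bigr),
\]
and the last integrand is positive on its event. For light-tailed $Z$ and $j>k$, that event has positive probability because $q_i^2<x_0$.
\end{proof}

The next fact is classical; it is a case of Anderson's inequality \cite{Anderson}.

\begin{lemma}\label{L:slice}
Let $L=-L$ be a closed convex set, $\theta$ a unit vector and $r>0$. Then
$s\mapsto\Vol_{d-1}\{y\in\theta^\perp:|y|^2\le r,\ y+s\theta\in L\}$
is even, and nonincreasing on $[0,\infty)$.
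\end{lemma}

\begin{proof}
These are the volumes of parallel sections of a symmetric convex set. The function is therefore even, and it is log-concave by the Brunn--Minkowski inequality.
\end{proof}

If $Z$ is normal, Lemma \ref{L:slice} shows that the density of $w_i'Z$ given $Z\in K(q)$ is the truncated normal density times a nonincreasing function of $|s|$. This gives $w_i'C_Kw_i\le c_i$ at once. For other generators the argument breaks down, because changing $s$ also changes the radial law inside the slice. We compensate by varying the generator along with $s$, so that the radial law inside the slice stays fixed.

\subsection{A differential inequality}

Write $\partial_i=\partial/\partial t_i$ and
\[
 A_i(s,r)=\Vol_{d-1}\{y\in w_i^\perp:\ |y|^2\le r,\ |w_j'(y+sw_i)|\le t_j\text{ for all }j\ne i\}.
\]
This vanishes for $r\le0$ and does not depend on $t_i$. It is nonincreasing in $s\ge0$ by Lemma \ref{L:slice}, and it is constant in $s$ for the right box.

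For $x>0$ we have $\partial_iV_K(t,x)=2A_i(t_i,x-t_i^2)$, and $2\sqrt x\,\partial_xV_K(t,x)$ is the area of $K(t)\cap\{|z|^2=x\}$. This area and $A_i$ are jointly continuous in all their arguments, by dominated convergence. Indeed, since $d\ge2$, a hyperplane meets a sphere or a nonparallel hyperplane in a set of $(d-1)$-dimensional measure zero. Thus $V_K$ is positive and $C^1$ for $x>0$, and $0\le\partial_xV_K\le \mathrm{const}\cdot x^{d/2-1}$.

Let $g$ be light-tailed, not necessarily normalized, and take it right-continuous. Then $g(x)=\nu((x,\infty))$ for a finite measure $\nu$ on $(0,\infty)$. By log-concavity, $\nu$ has all moments and has no atom except possibly at $x_0$. For $0\le\omega<x_0$, define
\[
 P_K(t,\omega)=\int_{K(t)}g(|z|^2+\omega)\,dz=\int V_K(t,x-\omega)\,\nu(dx),\qquad
 h_K=-\partial_\omega\log P_K\ge0,
\]
where $V_K(t,x)=0$ for $x\le0$. The function $P_K$ is positive, and it is $C^1$ by dominated convergence. Let $t^s$ denote $t$ with its $i$th entry replaced by $s$.

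\begin{lemma}\label{L:curve}
If $t_i^2<x_0$, then
\begin{equation}\label{curve}
 \partial_i\log P_K(t,0)\le\frac1{J_{K,i}},\qquad
 J_{K,i}=\int_0^{t_i}\exp\Bigl(\int_s^{t_i}2\tau\,h_K(t^\tau,t_i^2-\tau^2)\,d\tau\Bigr)ds .
\end{equation}
Equality holds if and only if $F(s)=2\int A_i(s,x-t_i^2)\,\nu(dx)$ is constant on $[0,t_i]$. In particular, it holds for $Q$.
\end{lemma}

\begin{proof}
Put $p(s)=P_K(t^s,t_i^2-s^2)$ and $H(s)=2s\,h_K(t^s,t_i^2-s^2)$ for $0<s\le t_i$. We have $\partial_iP_K(t^s,\omega)=2\int A_i(s,x-\omega-s^2)\,\nu(dx)$, and $\omega+s^2=t_i^2$ along the curve. The chain rule therefore gives
\[
 p'(s)=F(s)+H(s)p(s),\qquad p(0+)=0 .
\]
For a small fixed $\varepsilon>0$, the set $K(t^s)$ contains $\{|z|\le\varepsilon,\ |w_i'z|\le s\}$, and $g(\varepsilon^2+t_i^2)>0$. So $p(s)/s$ is bounded away from zero. As $\partial_\omega P_K$ is bounded, $H$ is bounded. Solving the linear equation,
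\[
 p(t_i)=\int_0^{t_i}F(s)\exp\Bigl(\int_s^{t_i}H(\tau)\,d\tau\Bigr)ds\ \ge\ F(t_i)J_{K,i},
\]
because $F$ is nonincreasing. Since $F$ is continuous, equality means that it is constant. Finally, $p(t_i)=P_K(t,0)$ and $F(t_i)=\partial_iP_K(t,0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:ratio}]
\textbf{Part 1.} Let $\ell_K=\partial_x\log V_K\ge0$ and $\eta_{K,i}=t_i\,\partial_i\log V_K\ge0$. We must show that the continuous function $\delta=(\ell_Q-\ell_K)_+$ vanishes. Differentiating $V_K(rt,r^2x)=r^dV_K(t,x)$ at $r=1$ gives
\begin{equation}\label{euler}
 2x\,\ell_K+\sum_{i=1}^k\eta_{K,i}=d,
\end{equation}
and the same identity holds for $Q$.

Suppose that $t_i^2<x$. Apply Lemma \ref{L:curve} to $g=\mathbf 1_{[0,x)}$, for which $P_K(t,\omega)=V_K(t,x-\omega)$ and $h_K(t,\omega)=\ell_K(t,x-\omega)$. Set
\[
 I_i=\int_0^{t_i}2\tau\,\delta(t^\tau,x-t_i^2+\tau^2)\,d\tau .
\]
Then $J_{K,i}\ge e^{-I_i}J_{Q,i}$. Also $J_{K,i}\ge t_i$, as $\ell_K\ge0$. Consequently
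\[
 \eta_{K,i}-\eta_{Q,i}\le\frac{t_i}{J_{K,i}}-\frac{t_i}{J_{Q,i}}\le\frac{t_i}{J_{K,i}}\bigl(1-e^{-I_i}\bigr)\le I_i .
\]
Together with \eqref{euler}, this yields
\begin{equation}\label{closed}
 2x\,\delta(t,x)\le\sum_{i=1}^kI_i\qquad\text{whenever }\max_it_i^2<x .
\end{equation}

We now use induction on $k$, with $d$ fixed; the case $k=0$ is trivial. If $t_j^2\ge x$ for some $j$, the $j$th slab contains the ball. It can then be deleted from both boxes without changing $\ell_K(t,x)$ or $\ell_Q(t,x)$, so $\delta(t,x)=0$ by the induction hypothesis. For the remaining points, fix $\gamma\ne0$ and let
\[
 \Omega_\gamma=\{(t,x):\ x-|t|^2=\gamma,\ \max_it_i^2<x\}.
\]
On $\Omega_\gamma$ we have $x\ge|\gamma|/k$: if $\gamma>0$ then $x>\gamma$, and if $\gamma<0$ then $|\gamma|<|t|^2<kx$. Define
\[
 \Delta(\xi)=\sup\{\delta(t,x):(t,x)\in\Omega_\gamma,\ x\le\xi\},\qquad\sup\emptyset=0 .
\]
This function is nondecreasing. It is bounded, since \eqref{euler} gives $\delta\le\ell_Q\le d/(2x)\le dk/(2|\gamma|)$ on $\Omega_\gamma$.

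Let $(t,x)\in\Omega_\gamma$. The quantity $x-|t|^2$ is constant along the curve $\tau\mapsto(t^\tau,x-t_i^2+\tau^2)$. So each point of this curve either lies in $\Omega_\gamma$ or is a point where $\delta$ is already known to vanish. Substituting $\xi=x-t_i^2+\tau^2$ gives $I_i\le\int_0^x\Delta$. Hence \eqref{closed} implies
\[
 \Delta(\xi)\le\frac{k^2}{2|\gamma|}\int_0^\xi\Delta\qquad\text{for all }\xi>0,
\]
and Gr\"onwall's lemma gives $\Delta=0$. Thus $\delta(t,x)=0$ whenever $x\ne|t|^2$, and everywhere by continuity.

\textbf{Part 2.} Part 1 is a reversed hazard rate ordering, and we check the standard fact that a nonincreasing weight preserves it. Suppress $t$, and let
\[
 W_K(x)=\int_0^xg\,dV_K=\Prob(Z\in K,\ |Z|^2\le x).
\]
By part 1, $V_K(\xi)/V_K(x)\le V_Q(\xi)/V_Q(x)$ for $\xi\le x$. Both sides are distribution functions on $[0,x]$. Integrating the nonincreasing function $g$ against them gives $W_K(x)/V_K(x)\le W_Q(x)/V_Q(x)$. Therefore, for almost every $x$,
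\begin{equation}\label{weighted}
 (\log W_K)'=g\,\ell_K\frac{V_K}{W_K}\ \ge\ g\,\ell_Q\frac{V_Q}{W_Q}=(\log W_Q)' .
\end{equation}
Both logarithms are locally absolutely continuous, so $W_K/W_Q$ is nondecreasing. It follows that $W_K(x)/W_K(\infty)\le W_Q(x)/W_Q(\infty)$.

\textbf{Part 3.} Let $0\le\omega<\omega'<x_0$. By log-concavity, $\psi(x)=g(x+\omega')/g(x+\omega)$ is nonincreasing on $[0,x_0-\omega)$. The ratio $P_K(t,\omega')/P_K(t,\omega)$ is the conditional mean of $\psi(|z|^2)$ on $K(t)$ under the generator proportional to $g(\cdot+\omega)$. Part 2, applied to that generator, shows that this ratio is at most $P_Q(t,\omega')/P_Q(t,\omega)$. Letting $\omega'\downarrow\omega$, we obtain $h_K\ge h_Q$ everywhere. If $t_i^2<x_0$, Lemma \ref{L:curve} now gives
\begin{equation}\label{widths}
 \partial_i\log P_K(t,0)\le\frac1{J_{K,i}}\le\frac1{J_{Q,i}}=\partial_i\log P_Q(t,0).
\end{equation}
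If $t_i^2\ge x_0$, both derivatives are zero.
\end{proof}

\subsection{From boxes to covariances}

For a nonincreasing generator, let $G(x)=\frac12\int_x^\infty g$, and let $m=G/g$ where $g>0$ and $m=0$ elsewhere. The tail integral $G$ is the usual device for truncated elliptical moments; see \cite[Proposition 3.2]{JP}. Since
\[
 m(x)=\frac12\int_0^\infty\frac{g(x+\omega)}{g(x)}\,d\omega\qquad\text{when }g(x)>0,
\]
$m$ is nonincreasing for log-concave $g$ and nondecreasing for log-convex $g$. Put $a_K=\E(m(|Z|^2)\mid Z\in K(q))$.

\begin{lemma}\label{L:free}
Let $g$ be nonincreasing and $k<d$. Every unit vector $\theta$ satisfies $\theta'C_K\theta\le a_K$, with equality if $\theta$ is orthogonal to all the $w_i$. In particular $a_Q=c_d$. If $g$ is light-tailed, then $C_K\preceq c_dI$.
\end{lemma}

\begin{proof}
Let $K_s=\{y\in\theta^\perp:y+s\theta\in K(q)\}$. A radially nonincreasing function is a mixture of indicators of centered balls. So, by Lemma \ref{L:slice}, its integral over $K_\tau$ is at most its integral over $K_s$ when $0\le s\le\tau$. Hence
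\begin{align*}
 \int_{K(q)}(\theta'z)^2g(|z|^2)\,dz
 &=2\int_0^\infty\!\!\int_s^\infty\tau\int_{K_\tau}g(\tau^2+|y|^2)\,dy\,d\tau\,ds\\
 &\le2\int_0^\infty\!\!\int_{K_s}\int_s^\infty\tau\,g(\tau^2+|y|^2)\,d\tau\,dy\,ds
 =\int_{K(q)}G(|z|^2)\,dz .
\end{align*}
Dividing by $\Prob(Z\in K(q))$ gives the inequality. If $\theta$ is orthogonal to all the $w_i$, then $K_s$ does not depend on $s$, and equality holds. For light-tailed $g$, the function $m$ is nonincreasing, so $a_K\le a_Q$ by Theorem \ref{T:ratio}(2).
\end{proof}

\begin{lemma}\label{L:peeled}
Let $g$ be light-tailed and $i\le k$. Then $w_i'C_Kw_i\le c_i$. The inequality is strict if the levels are equal, $g$ is strict, and $w_i'w_j\ne0$ for some $j\ne i$.
\end{lemma}

\begin{proof}
For $0<s\le q_i$, Theorem \ref{T:ratio}(3) gives
\begin{equation}\label{stoch}
 \Prob\bigl(|w_i'Z|\le s\mid Z\in K(q)\bigr)=\frac{P_K(q^s,0)}{P_K(q,0)}\ge\frac{P_Q(q^s,0)}{P_Q(q,0)}=\Prob\bigl(|Z_i|\le s\mid Z\in Q(q)\bigr).
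\end{equation}
This orders the second moments as claimed.

For strictness, let $\rho=|w_i'w_j|\in(0,1)$ and $\tau=\rho q_1$. Take $x\in(q_1^2,q_1^2+\tau^2)$, and consider the ball in $w_i^\perp$ of radius $r=\sqrt{x-\tau^2}$. Then $q_1\sqrt{1-\rho^2}<r<q_1$. The upper bound shows that $A_i(0,r^2)$ is the volume of the whole ball. The maximum of $|w_j'(y+\tau w_i)|$ over the ball is $r\sqrt{1-\rho^2}+\tau\rho$, which exceeds $q_1$ by the lower bound. Hence $A_i(\tau,r^2)<A_i(0,r^2)$.

The interval $(q_1^2,q_1^2+\tau^2)$ has positive $\nu$-measure, since $g$ is strict and $q_1^2<x_0$. So at $t=q^\tau$ the function $F$ of Lemma \ref{L:curve} is not constant, and \eqref{widths} is strict there. Thus \eqref{stoch} is strict for every $s<\tau$, and the second moments differ.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:max}]
\textbf{Coordinate variances.} By \eqref{white}, $s_i=\sigma_i^2\,\theta_i'C_K\theta_i$ with $\sigma_i^2=u_i'\Sigma u_i$ and $\theta_i=\Sigma^{1/2}u_i/\sigma_i$. Part 1 follows from Lemma \ref{L:peeled} for $i\le k$ and from Lemma \ref{L:free} for $i>k$.

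\textbf{Symmetric norms.} Let $\sigma_{[1]}^2\ge\dots\ge\sigma_{[d]}^2$ be the ordered variances. Schur's theorem \cite[Chapter II]{Bhatia} states that $\sum_{j\le r}\sigma_{[j]}^2\le\sum_{j\le r}\lambda_j$ for each $r$. For any set $S$ of $r$ indices, rearrangement and summation by parts give
\[
 \sum_{i\in S}s_i\le\sum_{i\in S}c_i\sigma_i^2\le\sum_{j\le r}c_{d+1-j}\,\sigma_{[j]}^2\le\sum_{j\le r}c_{d+1-j}\,\lambda_j .
\]
So the nonnegative vector $(s_i)$ is weakly majorized by $(c_i\lambda_{d+1-i})$. This implies the inequality for every symmetric norm \cite[Chapter IV]{Bhatia}. The $\ell_1$ norm gives \eqref{main}.

\textbf{Equality.} With equal levels, $c_1=\dots=c_k$, and
\[
 \Tr M(U)\le c_d\Tr\Sigma-(c_d-c_1)\sum_{i\le k}\sigma_i^2\le\Tr M(\pet).
\]
By Lemma \ref{L:peeled}, equality in the first step forces $U'\Sigma U$ to be diagonal. If $k=d$, the $u_i$ are then eigenvectors. If $k<d$, then $c_1<c_d$, so equality in the second step means that $U$ minimizes $\Tr(U'\Sigma U)$ among orthonormal $k$-tuples. Rotating $u_i$ toward $u_j$, for $i\le k<j$, shows that a minimizer has $u_i'\Sigma u_j=0$. So $u_1,\dots,u_k$ are eigenvectors, and their eigenvalues have the least possible sum. The converse follows from Lemma \ref{L:order}.
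\end{proof}

\begin{proof}[Proof of Theorem \ref{T:min}]
Suppose that $\lambda_1=\lambda_k$. Theorem \ref{T:ratio}(2) gives $\Tr C_K\ge\Tr C_Q=\sum c_i$. The matrix $\lambda_1I-\Sigma$ is positive semidefinite, and it is zero if $k=d$. Using Lemma \ref{L:free} when $k<d$,
\[
 \Tr M(U)=\lambda_1\Tr C_K-\Tr\bigl((\lambda_1I-\Sigma)C_K\bigr)
 \ge\lambda_1\sum_{i=1}^dc_i-c_d\sum_{i>k}(\lambda_1-\lambda_i)=\sum_{i=1}^dc_i\lambda_i .
\]
The last sum is $\Tr M(\lead)$, which proves part 1.

For part 2, complete $U$ with $v_{k+1},\dots,v_d$. Since $\sum_{i\le k}\sigma_i^2=\sum_{i\le k}\lambda_i$ and $c_1=\dots=c_k$, Theorem \ref{T:max}(1) gives $\Tr M(U)\le\sum c_i\lambda_i$. If $U$ does not consist of eigenvectors, two of its scores are correlated, and Lemma \ref{L:peeled} gives strictness. Such a basis exists whenever $\lambda_1>\lambda_k$, for instance that of Algorithm \ref{Alg2}.
\end{proof}

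\begin{proof}[Proof of Theorem \ref{T:unc}]
The $w_i$ are now orthonormal, so $K(q)=OQ(q)$ for an orthogonal matrix $O$. By spherical symmetry, $C_K=OC_QO'$. By \eqref{white}, $M(U)$ has the eigenvalues of $\Sigma C_K$. The Gel'fand--Naimark--Lidskii theorem \cite[Section III.4]{Bhatia} states that positive definite matrices $A,B$ satisfy the majorizations
\[
 \log\lambda^\downarrow(A)+\log\lambda^\uparrow(B)\ \prec\ \log\lambda(AB)\ \prec\ \log\lambda^\downarrow(A)+\log\lambda^\downarrow(B),
\]
where the arrows indicate the ordering of the eigenvalues. For $A=\Sigma$ and $B=C_K$, Lemma \ref{L:order} identifies the outer vectors as the logarithms of the spectra of $M(\lead)$ and $M(\pet)$. Since the exponential is increasing and convex, the three spectra are ordered by weak majorization. Fan's dominance theorem \cite[Section IV.2]{Bhatia} turns this into the same ordering for every unitarily invariant norm.
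\end{proof}

\section{Continuation of the counterexamples}\label{A:counter}

\begin{proof}[Proof of Proposition \ref{P:tails}]
In both parts, fix $\lambda_2\ge\dots\ge\lambda_{d-1}>\lambda_d$. Obtain $U$ from $\pet$ by replacing $v_d$ and $v_{d-1}$ with $(v_d\pm v_{d-1})/\sqrt2$. The vectors $w_i$ do not depend on $\lambda_1$, and their Gram matrix $\Gamma$ has unit diagonal and differs from $I$. As $\lambda_1\to\infty$,
\[
 M(U)/\lambda_1\to(v_1'C_Kv_1)\,v_1v_1',\qquad M(\pet)/\lambda_1\to c_d\,v_1v_1' .
\]
So $U$ beats $\pet$ in both norms for large $\lambda_1$ as soon as $v_1'C_Kv_1>c_d$.

\textbf{Part 1.} A log-convex generator is positive, convex and integrable at infinity, hence strictly decreasing. Since $v_1$ is orthogonal to every $w_i$, Lemma \ref{L:free} reduces the claim to $a_K>a_Q$.

The ratio $V_K(q,x)/V_Q(q,x)$ equals $1$ for small $x$. As $x\to\infty$, it tends to the ratio of the volumes of the bases of the two cylinders, which is $(\det\Gamma)^{-1/2}>1$. So for large $x$ the two distribution functions on $[0,x]$ in the proof of Theorem \ref{T:ratio}(2) differ. As $g$ is strictly decreasing, $W_K(x)/V_K(x)<W_Q(x)/V_Q(x)$ for such $x$. Moreover $\ell_Q>0$, because $k<d$. Hence \eqref{weighted} is strict for large $x$, and the inequality of Theorem \ref{T:ratio}(2) is strict for every $x>0$.

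The function $m$ is nondecreasing. It is not constant, since otherwise $G'=-G/(2m)$ would make $g$ exponential and $Z$ normal. Therefore $a_K>a_Q$.

\textbf{Part 2.} Shifts of a light-tailed generator are light-tailed, so one implication is Theorem \ref{T:max}. Conversely, suppose that $\kappa=(\log g)''(\omega)>0$ for some $\omega$. After a shift we may assume $\omega=0$. Take $k=d$ and a common level $\alpha\uparrow1$, so that the common quantile $\varepsilon$ tends to $0$.

The box is the orthogonal product of $[-\varepsilon,\varepsilon]v_1$ and $\varepsilon K'$, where $K'$ is a fixed parallelepiped in $v_1^\perp$. Its unit normals have a Gram matrix $\Gamma_0\ne I$. The average of $|y|^2$ over $K'$ is $\beta_K=\Tr(\Gamma_0^{-1})/3$. Since $\Tr\Gamma_0=d-1$, this exceeds the value $\beta_Q=(d-1)/3$ for the cube. Taylor's formula for $\log g$ gives, uniformly for bounded $s$ and $y$,
\[
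 g(\varepsilon^2s^2+\varepsilon^2|y|^2)=\frac{g(\varepsilon^2s^2)\,g(\varepsilon^2|y|^2)}{g(0)}\bigl(1+\kappa\varepsilon^4s^2|y|^2+o(\varepsilon^4)\bigr).
\]
Integrating over $y\in K'$ shows that the conditional density of $v_1'Z/\varepsilon$ on $[-1,1]$ is proportional to
\[
 g(\varepsilon^2s^2)\bigl(1+\kappa\beta_K\varepsilon^4s^2+o(\varepsilon^4)\bigr).
\]
The same holds for the right box with $\beta_Q$. The variance of $s^2$ under the uniform law on $[-1,1]$ is $4/45$, so
\[
 v_1'C_Kv_1-c_d=\tfrac4{45}\,\kappa\,(\beta_K-\beta_Q)\,\varepsilon^6+o(\varepsilon^6),
\]
which is positive for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:schatten}]
We build a vector with a dominant common factor, and add coordinates of tiny variance whose peeling protects that factor. Fix
\[
 \theta=\tfrac18\min(1,p-1),\qquad\rho=\sqrt{1-\theta},\qquad r=\tfrac12(1-\rho),\qquad s=\sqrt{1-r^2}.
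\]
In this proof $q$ is the common quantile, and $x=q^2/2\to\infty$, so that $\alpha=e^{-x+o(x)}$. Let $N=\lceil e^{x/2}\rceil$, $L=\lceil e^{2\theta x}\rceil$ and $k=d=N(L+1)$. Then $k\alpha\to0$. For independent standard normal variables $T$, $\xi_i$, $\zeta_{ij}$ ($i\le N$, $j\le L$), put
\[
 Y_i=rT+s\xi_i,\qquad Y_{ij}=\rho\xi_i+\sqrt\theta\,\zeta_{ij}.
\]
Let $X$ have the coordinates $Y_i$ and $\varepsilon Y_{ij}$, where $\varepsilon>0$. Its covariance $\Sigma$ is nonsingular. Let $U$ be the standard basis. The retained event does not depend on $\varepsilon$ and equals $A\cap B$, where
\[
 A=\{|Y_{ij}|\le q\text{ for all }i,j\},\qquad B=\{|Y_i|\le q\text{ for all }i\}.
\]
The principal components are independent, so $M(\pet)=b\Sigma$, where
\[
 1-b=\frac{2q\varphi(q)}{1-\alpha}=e^{-x+o(x)}
\]
and $\varphi$ is the standard normal density. Let $S$ and $\tilde S$ be the covariances of $(Y_1,\dots,Y_N)$ before and after conditioning on $A\cap B$. As $\varepsilon\to0$, $\|\Sigma\|_p\to\|S\|_p$ and $\|M(U)\|_p\to\|\tilde S\|_p$. It is therefore enough to prove that $\|\tilde S\|_p>b\|S\|_p$ for large $x$.

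\textbf{Conditioning on $A$.} Let $A_i=\{|Y_{ij}|\le q\text{ for all }j\}$, so that $\Prob(A_i^c)\le L\alpha\to0$. Given $A$, the variables $T,\xi_1,\dots,\xi_N$ are independent and symmetric, and $T$ is standard normal. Each $\xi_i$ has conditional density at most $2\varphi$ and conditional variance at least $1-\kappa$, where
\[
 \kappa=\E(\xi_i^2;A_i^c)\le q^2L\alpha+\E(\xi_i^2;|\xi_i|>q)\le e^{-(1-2\theta)x+o(x)} .
\]

\textbf{The event $B$ is then almost certain.} Given a value of $\xi_i$ with $|\xi_i|\ge\rho q$, the events $\{|Y_{ij}|>q\}$, $j\le L$, are independent. Each has probability at least $\Prob(\zeta_{ij}>\sqrt\theta\,q)=e^{-\theta x+o(x)}$. Hence
\[
 \Prob(|\xi_i|\ge\rho q\mid A)\le2\exp\bigl(-e^{\theta x+o(x)}\bigr).
\]
If $|T|\le2q$ and all $|\xi_i|<\rho q$, then $|Y_i|\le2rq+\rho q=q$ for all $i$. A union bound gives $\beta:=\Prob(B^c\mid A)\le e^{-4x+o(x)}$.

\textbf{The spectra.} The matrix $S$ has the simple eigenvalue $Nr^2+s^2$ and the eigenvalue $s^2$ with multiplicity $N-1$. By exchangeability, the corresponding eigenvalues of $\tilde S$ are
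\[
 N\,\E(\bar Y^2\mid A\cap B)\qquad\text{and}\qquad\tfrac12\,\E\bigl((Y_1-Y_2)^2\mid A\cap B\bigr),
\]
where $\bar Y=N^{-1}\sum Y_i$. For $W=\bar Y$ or $W=Y_1-Y_2$, the moment $\E(W^4\mid A)$ is bounded. So the Cauchy--Schwarz inequality gives $\E(W^2\mid A\cap B)\ge\E(W^2\mid A)-O(\sqrt\beta)$. Moreover,
\[
 \E(\bar Y^2\mid A)\ge r^2+\frac{s^2(1-\kappa)}N,\qquad\tfrac12\,\E\bigl((Y_1-Y_2)^2\mid A\bigr)\ge s^2(1-\kappa).
\]
Thus the simple eigenvalue loses at most a fraction $O(\kappa/N+\sqrt\beta)$ of its value, and the others at most a fraction $O(\kappa+\sqrt\beta)$. For $p<\infty$, the latter eigenvalues contribute a fraction $O(N^{1-p})$ of $\Tr S^p$. For $p=\infty$, only the simple eigenvalue matters. Since $\min(1,p-1)=8\theta$, in either case
\[
 \frac{\|\tilde S\|_p}{\|S\|_p}\ge1-O\bigl(\kappa N^{-8\theta}+\sqrt\beta\bigr)\ge1-e^{-(1+2\theta)x+o(x)} .
\]
For large $x$ this exceeds $b=1-e^{-x+o(x)}$.
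\end{proof}

\end{document}
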